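# Near-optimal sketches for detecting homology between samples of independent fragments under an arbitrary mutation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** FracMinHash compares a genome with a metagenome by keeping a fixed fraction of their $k$-mers. Its analysis under a simple mutation model leaves open how much better another sketch of the same size could do, particularly under more realistic models. We answer this question for two unordered Poisson samples of independent fragments, of expected sizes $n\le N$, with at most $n/2$ homologous pairs on average. The joint law of a homologous pair is known but otherwise arbitrary, so it may include indels, biased composition and rate variation. For every such law and every pair of sketch sizes, we express the number of homologous pairs needed for detection through a finite-dimensional optimization problem. The answer is tight up to a factor $O(\ln N)$ in that number and a factor $O(\ell+\ln N)$ in the sketch sizes, where $\ell$ bounds the fragment length. It is attained by two elementary kinds of sketch: lists of independently selected fragments, and additive counters. The same holds for telling two mutation models apart, provided that a single pair of fragments reveals which model, if either, produced it. The main tool is a decomposition of any sketch into a part that behaves like counters and a part that behaves like a list. As an application, we show that for samples of equal size with substitution rates varying between fragments in $[p,2p]$, estimating the distribution of rates within Wasserstein distance $\varepsilon/2$ takes $\Omega(\min\{4^{p/\varepsilon},n^{p/4}\}/\ln^2 n)$ bits, for $\varepsilon\le p\le 3/8$.

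## 1 Introduction

Large sequence collections are routinely compared through small summaries that are computed separately for each data set. Mash [13] uses MinHash for this purpose. FracMinHash [8] keeps every $k$-mer whose hash falls below a threshold, which makes it possible to compare a genome with a much larger metagenome. Other methods store no individual $k$-mers and keep sums of features instead, in the manner of the linear sketches of Alon, Matias and Szegedy [1].

Rahman Hera, Pierce-Ward and Koslicki [16] derived confidence intervals for the mutation rate from FracMinHash sketches, under independent substitutions and with no spurious matches. They also identified the main way in which the method fails: at large distances or small scale factors, the two sketches may share nothing. Later work treats repeats [18] and indels [17]. These papers analyze particular estimators. They do not say whether a failure is caused by the choice of sketch or by its size.

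Settling that question requires a bound on all sketches. A sketch may read its whole sample before deciding what to keep, favor rare words, or be the output of a trained network. Moreover, the answer should not have to be derived again for each mutation model.

In this paper, we give one answer for all mutation models, in a setting where each sample consists of independent fragments. Suppose that the samples have expected sizes $n\le N$ and share $m\le n/2$ homologous pairs on average. To each model and each pair of sketch sizes $(a,b)$ we attach a number $\Psi$, the largest signal of a bilinear statistic that can be computed from lists and counters. We prove the following.

* No sketches of $a$ and $b$ bits detect homology with advantage greater than $O(m\Psi\ln N)$ (Theorem 2).
* Lists and counters of $O(a)$ and $O(b)$ words detect it reliably once $m\Psi$ exceeds a constant (Theorem 3). A word holds one fragment and $O(\ln N)$ further bits.
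* The same two statements hold for telling two models apart, provided that one pair of fragments suffices to recognize each model. In that case either both sketches can be lists or both can be counters (Theorem 4).

Up to these factors, nothing is gained by nonlinearity, by shared randomness, or by adapting the selection of fragments to the rest of the sample. We then give a bound on $\Psi$ that is easy to evaluate, and use it to show that the distribution of mutation rates across fragments can be exponentially harder to sketch than its mean.

The closest earlier work is of three kinds. For exact copies, Pagh, Stöckel and Woodruff [15] showed that min-wise hashing is nearly optimal for estimating intersections. Without compression, our detection problem is a Poisson version of the broken sample problem. Jiao, Wu and Xu [9] found its threshold for a fixed law and proportional sample sizes, using histogram and spectral tests, which are counters in our terminology. With compression, Hadar, Liu, Polyanskiy and Shayevitz [7] determined the cost of estimating a correlation when the pairing of the samples is known. Dubiner [5] bounded the class of bucketing schemes for finding correlated pairs. To our knowledge, no earlier result covers arbitrary sketches, an unknown pairing and an arbitrary joint law together.

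Our conclusion resembles the theorem of Li, Nguyen and Woodruff [12] that turnstile algorithms may be taken to be linear. That theorem relies on correctness for all streams with deletions, which we do not assume. Our proof builds on the Fisher information approach to communication constraints [2], the PAC-Bayes argument for margins [10], the minimax argument behind Pietsch domination [4], and Maurey's method of approximation by sampling.

**A note on scope.** Fragments are independent and unordered. A sketch may use everything inside a fragment, including all of its $k$-mers, but overlaps between different reads are not modeled. The optimal design depends on the model, and we do not give an efficient algorithm for finding it.

## 2 Sketches and their statistics

### 2.1 Definitions and preliminaries

Let $\Omega$ and $\Omega'$ be finite sets of possible fragments, with probability measures $\mu$ and $\nu$ of full support. Integrals, inner products and norms are taken with respect to these measures. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

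A *mutation model* is a function $K:\Omega\times\Omega'\to[0,\infty)$ such that

$$\int K(x,y)\,d\nu(y)\le 1\ \text{ for all }x,\qquad \int K(x,y)\,d\mu(x)\le 1\ \text{ for all }y .$$

In the main case, $K$ is the joint density of a homologous pair whose members have laws $\mu$ and $\nu$. Any channel acting on fragments can be written in this way. The model $K=0$ means that there is no homology.

Fix $2\le n\le N$ with $N\ge3$, and $0<m\le n/2$. The samples $X$ and $Y$ are generated as follows. Homologous pairs form a Poisson process of intensity $mK\,(\mu\times\nu)$. Their first members go to $X$ and their second members go to $Y$. Independent Poisson processes of unpaired fragments are then added, so that $X$ and $Y$ have intensities $n\mu$ and $N\nu$. Each sample is presented in uniformly random order. Thus neither sample alone says anything about $K$.

An *$(a,b)$-sketch*, for integers $a,b\ge1$, is a pair of functions mapping $X$ to $a$ bits and $Y$ to $b$ bits. The functions may use shared and private randomness, and the decoder sees the shared randomness. The *advantage* of the sketch for models $K_0,K_1$ is the total variation distance between the laws of the decoder's view under these models.

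We compare arbitrary sketches with the following simple ones.

**Definition 1.** A *design* consists of retention probabilities $h:\Omega\to[0,1]$ and $h':\Omega'\to[0,1]$ and a score $\phi:\Omega\times\Omega'\to\mathbb R$ such that

$$\min\Big\{n\!\int h,\ \operatorname{rank}\phi\Big\}\le a,\qquad \min\Big\{N\!\int h',\ \operatorname{rank}\phi\Big\}\le b, \tag{1}$$

$$|\phi|\le1,\qquad nN\iint hh'\phi^2\le 1. \tag{2}$$

Here $hh'$ means $h(x)h'(y)$, and the rank is that of $\phi$ as a matrix. For $\Delta:\Omega\times\Omega'\to\mathbb R$, put

$$\Psi(\Delta)=\max_{\text{designs}}\iint hh'\phi\,\Delta .$$

The maximum exists by compactness. It depends on $n,N,a,b$ but not on $m$.

To run a design, retain each $x\in X$ independently with probability $h(x)$, and each $y\in Y$ with probability $h'(y)$. Regard the retained multisets $X',Y'$ as measures, and compute

$$T=\sum_{x,y}\phi(x,y)\,(X'-nh\mu)(\{x\})\,(Y'-Nh'\nu)(\{y\}). \tag{3}$$

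Condition (1) makes this possible from small sketches. If $n\int h\le a$, the first side *lists* $X'$. Otherwise it *counts*: writing $\phi(x,y)=\sum_{j\le a}f_j(x)g_j(y)$, it stores the sums $\sum_{x\in X'}f_j(x)$. The second side does the same with $b$ in place of $a$. Both kinds of sketch are computed in one pass, and both can be merged across parts of a sample. FracMinHash is the basic example of a list, with $h$ and $h'$ indicating a small hash value.

### 2.2 Mean and variance of $T$

**Proposition 1.** *For any $h,h',\phi$ and any model $K$, we have $T=T_1+T_2$, where $T_1$ is the sum of $\phi$ over the homologous pairs retained on both sides. The variable $T_1$ is compound Poisson, and*

$$\mathrm E T_1=m\iint hh'\phi K,\qquad \operatorname{Var}T_1=m\iint hh'\phi^2K,$$

$$\mathrm ET_2=0,\qquad \mathrm ET_2^2\le 2nN\iint hh'\phi^2 .$$

*Proof.* Given in Appendix A.1.

So $m\Psi(K)$ is the largest signal that a design can produce while the noise from unrelated pairs stays bounded.

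### 2.3 Decomposition of an arbitrary sketch

We next describe how any sketch responds to one extra fragment. Write $X+x$ for the multiset $X$ with $x$ added.

**Theorem 1.** *Let $X$ be a Poisson process of intensity $n\mu$, where $n\ge1$, and let $L\ge\max\{1,\ln n\}$. Let $A=\mathrm{sk}(X)$ be a function of $X$ with at most $2^a$ values, where $a\ge 1$. For each value $\alpha$, put*

$$U_\alpha(x)=\frac{\Pr[\mathrm{sk}(X+x)=\alpha]}{\Pr[\mathrm{sk}(X)=\alpha]}-1 .$$

*There are a function $h:\Omega\to[0,1]$ with $n\int h\le a$ and a decomposition $U_\alpha=S_\alpha+R_\alpha$ such that, for all $\alpha$, $x$ and $g:\Omega\to\mathbb R$,*

$$|S_\alpha(x)|\le C,\qquad \mathrm E\|S_A\|^2\le \frac{Ca}{n},\qquad \mathrm E\langle S_A,g\rangle^2\le\frac{CL}{n}\int g^2, \tag{4}$$

$$\mathrm E|R_A(x)|\le Ch(x),\qquad \mathrm E\langle R_A,g\rangle^2\le\frac{CL}{n}\int hg^2 . \tag{5}$$

*Proof.* Given in Appendices A.2 and A.3.

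Up to constants and the factor $L$, the bounds (4) are those of $a$ counters, and the bounds (5) are those of a list with retention probability $h$. The main difficulty is the second inequality in (5). A sketch can choose its fragments after seeing the whole sample, and so can bias them in a common direction. The proof shows that any such bias can be moved into $S$.

## 3 Detection and estimation under an arbitrary mutation model

### 3.1 A bound on every sketch

**Theorem 2.** *For any models $K_0,K_1$ and any $m\le n/2$, every $(a,b)$-sketch has advantage at most*

$$C\,m\,\Psi(K_1-K_0)\,\ln N .$$

*Proof.* Given in Appendix A.4.

This also limits confidence intervals. Suppose that an interval covers the parameter of $K_0$ with probability at least $0.95$ under $K_0$. Then under $K_1$ it still contains that parameter with probability at least $0.95$ minus the advantage.

### 3.2 Detecting homology

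Let $w=\ln(N|\Omega||\Omega'|)$ be the word size. For DNA fragments of length at most $\ell$, we have $w=O(\ell+\ln N)$.

**Theorem 3.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. If $m\le n/2$ and $m\Psi(K)\ge C_\delta$, then some sketch of $C_\delta aw$ and $C_\delta bw$ bits, in which each side lists or counts, distinguishes $K$ from $0$ with error at most $\delta$ under each model.*

*Proof.* Given in Appendix A.5.

Theorems 2 and 3 identify the limit of detection as $1/\Psi(K)$ homologous pairs, up to the stated factors.

### 3.3 Telling two models apart

When both hypotheses involve homology, the homologous pairs add noise of their own. We control it under an assumption similar to the absence of spurious matches in [16].

**Definition 2.** Models $K_0,K_1$ are *resolvable* if there are disjoint sets $E_0,E_1\subseteq\Omega\times\Omega'$ with

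$$\iint_{E_i^c}K_i\le N^{-2}\quad(i=0,1),\qquad(\mu\times\nu)(E_0\cup E_1)\le N^{-3}.$$

For example, take uniform fragments of length $\ell$ and two fixed, distinct substitution rates below $3/4$. By Hoeffding's inequality, these models are resolvable once $\ell/\ln N$ exceeds a constant that depends on the rates.

**Theorem 4.** *Let $K_0,K_1$ be resolvable, and let $m\le n/2$. If $m\Psi(K_1-K_0)\ge C_\delta$, then some sketch of $C_\delta aw$ and $C_\delta bw$ bits distinguishes them with error at most $\delta$ under each model. It can be chosen so that both sides list or both sides count.*

*Proof.* Given in Appendix A.6.

**Corollary 1.** *Suppose that $K_0=0$, or that $K_0,K_1$ are resolvable. Suppose also that some $(a,b)$-sketch has advantage at least $1/3$ at a value $m\le n/2$. Then, for a suitable $C_\delta$, lists and counters of $C_\delta aw$ and $C_\delta bw$ bits have error at most $\delta$ at every $m'$ with $C_\delta\, m\ln N\le m'\le n/2$.*

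*Proof.* Theorem 2 gives $\Psi(K_1-K_0)\ge c/(m\ln N)$. Apply Theorem 3 or Theorem 4 at $m'$. ∎

## 4 Choosing sketch sizes: when every sketch fails

For applications it helps to bound $\Psi$ by more familiar quantities. Define

$$\kappa(K)=m\cdot\max\Big\{\iint hh'K:\ 0\le h,h'\le1,\ n\!\int h\le a,\ N\!\int h'\le b\Big\}.$$

This is the largest expected number of homologous pairs that two lists can both retain.

**Theorem 5.** *Let $m\le n/2$ and $\kappa=\kappa(K_0)+\kappa(K_1)$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $K_1-K_0$ as an operator from $L^2(\nu)$ to $L^2(\mu)$. Then*

$$m\Psi(K_1-K_0)\le\max\Bigg\{\kappa+\sqrt\kappa,\ \ \frac{m}{\sqrt{nN}}\Big(\sum_{j\le\min(a,b)}s_j^2\Big)^{1/2}\Bigg\}.$$

*Proof.* Given in Appendix A.6.

The first term is small when any two lists are likely to have no homologous pair in common. This is the analogue of the empty-intersection case in [16]. The second term measures what counters can see. If both terms are $o(1/\ln N)$, then by Theorem 2 every sketch of these sizes fails.

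## 5 Applications

### 5.1 FracMinHash is nearly optimal for exact copies

Let $\Omega=\Omega'$ and $\mu=\nu$, and let homologous fragments be identical. The operator $K$ is then the identity. Put $s=\min\{a/n,b/N\}$, and suppose that $s\le 1$. We have $\kappa(K)\le ms$ and $m^2\min(a,b)/(nN)\le ms$. So every sketch has advantage $O\big((ms+\sqrt{ms})\ln N\big)$ against $K=0$.

FracMinHash with scale factor $s$ retains $ms$ homologous pairs on average. It is therefore optimal up to logarithmic factors and the word size whenever chance matches are negligible. This agrees with [15].

### 5.2 The distribution of mutation rates is hard to sketch

Let fragments be uniform on $\{A,C,G,T\}^\ell$. Each homologous pair draws its own rate from a distribution $\pi$. Each position then mutates independently at that rate, to a uniformly chosen different letter. Take $N=n$, $m=n/2$ and $a=b$.

The mean of $\pi$ is cheap to estimate. Let $\chi$ be $+1$ on purines and $-1$ on pyrimidines, and take $h=h'=1$ and $\phi(x,y)=r^{-1}\sum_{j\le r}\chi(x_j)\chi(y_j)$. By Proposition 1, $T/m$ has mean $1-\frac43\operatorname{mean}(\pi)$ and variance $O(1/r+1/n)$. Thus $O(\varepsilon^{-2})$ counters give accuracy $\varepsilon$ when $\ell,n\ge C\varepsilon^{-2}$. The distribution itself costs much more.

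**Theorem 6.** *In this setting, let $0<\varepsilon\le p\le3/8$, and let $\ell$ be arbitrary. Suppose that for every $\pi$ on $[p,2p]$, the decoder of an $(a,a)$-sketch outputs with probability at least $2/3$ a distribution at 1-Wasserstein distance less than $\varepsilon/2$ from $\pi$. Then*

$$a\ \ge\ \frac{c}{\ln^2n}\,\min\big\{4^{p/\varepsilon},\ n^{p/4}\big\}.$$

*Proof.* Given in Appendix A.7.

For fixed $p$, accuracy of order $1/\ln n$ therefore forces polynomial size. The growth $n^{\Theta(p)}$, familiar from the survival probability $(1-p)^k$ of a $k$-mer with $k=\Theta(\ln n)$, cannot be avoided for this task by any sketch.

## 6 Conclusions

For samples of independent fragments, the search for a good homology sketch reduces, up to logarithmic factors and the word size, to choosing two retention probabilities and a score. This holds for every mutation model and every pair of sketch sizes. The same choice governs the separation of two resolvable models, and Theorem 5 gives a direct way to show that a task is impossible at given sizes.

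Three questions remain open. Theorem 2 holds for models that are not resolvable, such as very close mutation rates, but we have not shown it to be tight there. Overlapping reads introduce dependence that our model excludes. Finally, it would be useful to compute good designs efficiently for indel models.

## A Appendix

### A.1 Proof of Proposition 1

Call a homologous pair or an unpaired fragment, together with its retention decisions, a *unit*. Units form a Poisson process $\Pi$ with finite intensity $\Lambda$. For units $z,z'$, let $G(z,z')=\phi(x,y)$ if $z$ contributes $x$ to $X'$ and $z'$ contributes $y$ to $Y'$. Otherwise let $G(z,z')=0$.

Then $T$ is the integral of $G$ against $(\Pi-\Lambda)\otimes(\Pi-\Lambda)$. The terms in which the same point of $\Pi$ fills both arguments sum to $T_1$. Its moments follow because the pairs retained on both sides form a Poisson process of intensity $m\,hh'K\,(\mu\times\nu)$.

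The remaining terms form the double Wiener–Itô integral of $G$. This integral has mean zero and second moment at most $2\iint G^2\,d\Lambda\,d\Lambda$ [11, Chapter 12]. The last integral equals $nN\iint hh'\phi^2$. ∎

### A.2 Subsets of a Poisson sample

The next lemma says that a sum over any subset of the sample, however it is selected, is close to an integral against a bounded density.

**Lemma 1.** *Let $X,n,L$ be as in Theorem 1, and let $W:\Omega\to\mathbb R^d$ satisfy $|W|\le1$. With probability at least $1-e^{-4L}$, every sub-multiset $I\subseteq X$ admits a function $f:\Omega\to[0,16]$ with $n\int f\le4|I|$ and*

$$\Big|\sum_{x\in I}W(x)-n\int fW\Big|\le28\sqrt{L|I|}.$$

*Proof.* Fix $\tau=2^{-j}$ with $j\ge0$. For $\zeta\in\mathbb R^d$, let $Z_\zeta$ be the number of points of $X$ with $\zeta\cdot W(x)>3\tau/4$. This variable is Poisson, so $\mathrm E\exp(Z_\zeta-2\mathrm EZ_\zeta)\le1$.

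Let $\gamma_z$ be the Gaussian measure with mean $z$ and covariance $\tau^2/(32L)$ times the identity. Put $\delta_j=2^{-j-1}e^{-4L}$. By Markov's inequality, with probability at least $1-\delta_j$,

$$\int\exp(Z_\zeta-2\mathrm EZ_\zeta)\,d\gamma_0(\zeta)\le1/\delta_j .$$

For a unit vector $z$, the relative entropy of $\gamma_z$ with respect to $\gamma_0$ is $16L/\tau^2$. Also $\ln(1/\delta_j)\le5L/\tau^2$. On the event above, a change of measure and Jensen's inequality give, for all unit vectors $z$ at once,

$$\int(Z_\zeta-2\mathrm EZ_\zeta)\,d\gamma_z(\zeta)\le21L/\tau^2 .$$

Write $g=z\cdot W$, and draw $\zeta$ from $\gamma_z$. A point with $g(x)>\tau$ satisfies $\zeta\cdot W(x)>3\tau/4$ with probability at least $1/2$. A point with $g(x)\le\tau/2$ does so with probability at most $e^{-L}\le1/n$. Hence

$$\#\{x\in X:g(x)>\tau\}\le4n\,\mu(g>\tau/2)+46L/\tau^2 .$$

Take a union bound over $j$, and round a general $\tau\le1$ down to a power of two. With probability at least $1-e^{-4L}$, for all unit $z$ and all $\tau>0$,

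$$\#\{x\in X:g(x)>\tau\}\le4n\,\mu(g>\tau/4)+184L/\tau^2 .$$

For $\tau>1$ this holds because the left side is zero. On this event, every $I\subseteq X$ satisfies

$$\begin{aligned}\sum_{x\in I}g(x)&\le\int_0^\infty\min\{|I|,\,4n\mu(g>\tau/4)\}\,d\tau+\int_0^\infty\min\{|I|,\,184L/\tau^2\}\,d\tau\\&\le\int_0^\infty\min\{4|I|,\,16n\mu(g>\tau)\}\,d\tau+28\sqrt{L|I|}.\end{aligned}$$

The last integral is the maximum of $n\int fg$ over $0\le f\le16$ with $n\int f\le4|I|$. It is therefore the support function, in direction $z$, of the compact convex set of vectors $n\int fW$. Since the inequality holds in every direction, $\sum_{x\in I}W(x)$ lies within $28\sqrt{L|I|}$ of this set. ∎

### A.3 Proof of Theorem 1

**Step 1: two basic bounds.** Put $u_\alpha=U_\alpha+1$, so that $\mathrm Eu_A(x)=1$ for every $x$. The identity $\mathrm E[ZF(Z)]=\mathrm EZ\cdot\mathrm EF(Z+1)$ for a Poisson variable $Z$ gives

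$$\mathrm E\Big[\sum_{x\in X}g(x)\ \Big|\ A=\alpha\Big]=n\int g\,u_\alpha . \tag{6}$$

Thus $n\langle U_A,g\rangle$ is a conditional expectation of a centered variable of variance $n\int g^2$. It follows that

$$\mathrm E\langle U_A,g\rangle^2\le\frac1n\int g^2 . \tag{7}$$

If $a\ge n$, the theorem now holds with $S=0$, $R=U$ and $h=1$. We assume from here on that $a<n$.

By the Poisson product formula, Jensen's inequality and (6),

$$\exp\Big(n\int(u_\alpha-1)\Big)=\mathrm E\prod_{x\in X}u_\alpha(x)\ \ge\ \Pr[A=\alpha]\,\exp\Big(n\int u_\alpha\ln u_\alpha\Big).$$

Let $\mathrm{ent}(u)=u\ln u-u+1$. Taking logarithms and averaging over $\alpha$ gives $n\,\mathrm E\int\mathrm{ent}(u_A)\le a$, because the entropy of $A$ is at most $a$.

Split $U_\alpha=u^+_\alpha+u^-_\alpha$, where

$$u_\alpha^+=u_\alpha\mathbb 1[u_\alpha>4],\qquad u_\alpha^-=u_\alpha\mathbb 1[u_\alpha\le4]-1 .$$

Pointwise, $u^+\le2\,\mathrm{ent}(u)$, $(u^-)^2\le8\,\mathrm{ent}(u)$ and $|u^-|\le3$. Hence

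$$n\,\mathrm E\int u_A^+\le2a,\qquad n\,\mathrm E\|u_A^-\|^2\le8a . \tag{8}$$

**Step 2: correcting $u^+$ against one vector-valued function.** Let $\mathcal F$ be the set of families $(f_\alpha)$ with $|f_\alpha|\le16$ and $n\,\mathrm E\int|f_A|\le11a$. Let $\mathcal H$ be the set of $h:\Omega\to[0,1]$ with $n\int h\le a$. We claim that for each $W:\Omega\to\mathbb R^d$ there are $f\in\mathcal F$ and $h\in\mathcal H$ with

$$\mathrm E\Big|\int(u_A^+-f_A)W\Big|^2\le\frac{CL}{n}\int h|W|^2 . \tag{9}$$

Choose a threshold $\lambda\ge0$ and a function $h\in\mathcal H$ such that $n\int h=a$, with $h=1$ on $F=\{|W|>\lambda\}$ and $h=0$ on $\{|W|<\lambda\}$. Then

$$n\mu(F)\le a,\qquad \int_F|W|^2\le\int h|W|^2,\qquad a\lambda^2\le n\int h|W|^2 . \tag{10}$$

On $F$, put $f_\alpha=-u_\alpha^-$, so that $u_\alpha^+-f_\alpha=U_\alpha$ there. Applying (7) to each coordinate of $W\mathbb 1_F$ gives

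$$\mathrm E\Big|\int_F(u_A^+-f_A)W\Big|^2\le\frac1n\int_F|W|^2 .$$

If $\lambda=0$, put $f_\alpha=0$ outside $F$. Otherwise apply Lemma 1 to $W'=W\mathbb 1_{F^c}/\lambda$ and to the multiset $I$ of points $x\in X$ with $u_A(x)>4$. Let $f^X$ be the function given by the lemma, and let $f^X=0$ on its exceptional event $\mathcal B$. Outside $F$, put $f_\alpha=\mathrm E[f^X\mid A=\alpha]$.

By (6) and (8), $\mathrm E|I|\le2a$. So $n\,\mathrm E\int|f_A|\le3a+8a$, and $f\in\mathcal F$. By (6) again,

$$n\int(u^+_A-f_A)W'=\mathrm E\Big[\sum_{x\in I}W'(x)-n\int f^XW'\ \Big|\ A\Big].$$

The second moment of this vector is at most

$$28^2L\,\mathrm E|I|+\mathrm E\big[|X|^2\mathbb 1_{\mathcal B}\big]\le CLa .$$

Here we used Cauchy–Schwarz with $\mathrm E|X|^4\le15n^4$ and $\Pr(\mathcal B)\le n^{-4}$. Multiplying by $\lambda^2/n^2$, adding the contribution from $F$ and using (10) proves (9).

**Step 3: one correction for all functions.** Both sides of (9) depend on $W$ only through its Gram matrix $\big(W(x)\cdot W(x')\big)_{x,x'}$, and both are linear in that matrix. Their difference is continuous and convex in $(f,h)$. The set $\mathcal F\times\mathcal H$ is compact and convex, as is the set of positive semidefinite matrices of trace one.

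By the minimax theorem [6], a single pair $(f,h_0)$ satisfies (9) for every $W$. In particular it does so for every scalar function $g$. Define

$$R_\alpha=u_\alpha^+-f_\alpha,\qquad S_\alpha=u_\alpha^-+f_\alpha,\qquad h=\tfrac1{18}\big(h_0+\mathrm Eu_A^++\mathrm E|f_A|\big).$$

Since $\mathrm Eu_A^+\le1$, we have $h\le1$. Also $n\int h\le14a/18\le a$. Both inequalities in (5) now follow.

For (4), we have $|S_\alpha|\le19$. The bound on $\mathrm E\|S_A\|^2$ follows from (8) and $f_\alpha^2\le16|f_\alpha|$. The last inequality follows from $S=U-R$, (7) and (5). ∎

### A.4 Proof of Theorem 2

Revealing the private randomness to the decoder can only increase the advantage. The random order of the samples can be treated as part of that randomness. After fixing all of it, we may assume that the sketches $A,B$ are deterministic functions of the multisets $X,Y$.

Fix a test $\xi(A,B)\in[-1,1]$, and write $G(X,Y)$ for its value. Put $\Delta=K_1-K_0$ and $L=\ln N$. Let $\Phi(t)$ be the mean of $G$ under the model $K_0+t\Delta$. It suffices to show that $|\Phi'(t)|\le CLm\Psi(\Delta)$ for $0<t<1$.

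**Step 1: differentiating.** The samples are determined by finitely many independent Poisson variables whose means are affine in $t$. For a Poisson variable $Z$ and bounded $F$, the derivative of $\mathrm EF(Z)$ with respect to the mean is $\mathrm E[F(Z+1)-F(Z)]$. An increase in the intensity of the pair $(x,y)$ is offset by equal decreases in the intensities of unpaired $x$ and unpaired $y$. Therefore

$$\Phi'(t)=m\iint\Delta(x,y)\,\mathrm E\big[G(X+x,Y+y)-G(X+x,Y)-G(X,Y+y)+G(X,Y)\big].$$

Because $m\le n/2$, we can split off from the unpaired fragments two independent Poisson processes, of intensities $n\mu/2$ and $N\nu/2$. Condition on everything else. Then $A$ and $B$ are independent, and each is a function of one of these two processes.

Define $U_\alpha$ and $V_\beta$ for these two functions as in Theorem 1. The conditional expectation of the bracket equals

$$\mathrm E\big[\xi(A,B)\,U_A(x)\,V_B(y)\big].$$

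Apply Theorem 1 to both sides, halving the resulting retention probabilities so that they satisfy $n\int h\le a$ and $N\int h'\le b$. The expression splits into four kernels

$$\Gamma(x,y)=\mathrm E\big[\xi(A,B)\,P_A(x)\,Q_B(y)\big],$$

where each of $P,Q$ is an $S$-part or an $R$-part. We show that $\big|\iint\Gamma\Delta\big|\le CL\Psi(\Delta)$ for each of them.

**Step 2: bounds common to the four kernels.** For an $R$-part, use the retention probability just obtained. For an $S$-part, use the constant $1$. Call the functions attached to $P$ and $Q$ simply $h$ and $h'$. In all cases,

$$\mathrm E|P_A|\le Ch,\qquad \mathrm E|Q_B|\le Ch'.$$

The map $g\mapsto\langle P_A,g\rangle$, from $L^2(h\mu)$ to square-integrable functions of $A$, has squared norm at most $CL/n$. The corresponding map for $Q$ has squared norm at most $CL/N$.

Put $\phi=\Gamma/(hh')$, with $0/0=0$. Since $A$ and $B$ are independent, $\phi$ is the image of $\xi$ under the adjoint of the tensor product of these two maps. Hence

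$$|\phi|\le C,\qquad nN\iint hh'\phi^2\le CL^2 . \tag{11}$$

By rescaling, any triple $(h,h',\hat\phi)$ that satisfies (1) obeys

$$\Big|\iint hh'\hat\phi\,\Delta\Big|\le\Psi(\Delta)\Big(\|\hat\phi\|_\infty+\Big(nN\iint hh'\hat\phi^2\Big)^{1/2}\Big). \tag{12}$$

If $P$ and $Q$ are both $R$-parts, then $(h,h',\phi)$ satisfies (1). In this case (11) and (12) give the required bound.

**Step 3: reducing the rank.** Suppose that $Q$ is an $S$-part, so that $h'=1$. Suppose also that either $P$ is an $R$-part or $b\le a$. The remaining cases are symmetric to these.

Put $\psi_\beta(x)=\mathrm E[\xi(A,\beta)P_A(x)]/h(x)$. By the one-sided form of the argument for (11),

$$|\psi_\beta|\le C,\qquad \int h\psi_\beta^2\le CL/n .$$

Draw $\beta_1,\dots,\beta_b$ independently from the law of $B$, and set

$$\hat\phi(x,y)=\frac1b\sum_{i=1}^b\psi_{\beta_i}(x)\,Q_{\beta_i}(y).$$

This kernel has rank at most $b$, so $(h,1,\hat\phi)$ satisfies (1). By (4), $|\hat\phi|\le C$. Its mean is $\phi$, and

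$$\mathrm E\iint h\hat\phi^2\le\iint h\phi^2+\frac1b\cdot\frac{CL}{n}\cdot\mathrm E\|Q_B\|^2\le\frac{CL^2}{nN}.$$

Taking expectations in (12) and using Jensen's inequality gives $\big|\iint\Gamma\Delta\big|\le CL\Psi(\Delta)$.

Summing the four bounds and averaging over the conditioning proves the bound on $\Phi'(t)$. ∎

### A.5 Proof of Theorem 3

Take an optimal design, and put $M=m\Psi(K)$.

**Size.** Let $\delta'=\delta/8$. A side aborts if its sample has more than $N/\delta'$ fragments. A listing side also aborts if its list exceeds $1/\delta'$ times its budget $a$ or $b$. By Markov's inequality, the total probability of aborting is at most $\delta/2$. Each listed fragment takes $O(w)$ bits.

If a side counts, then $r=\operatorname{rank}\phi<N$. Choose $r$ rows of $\phi$ that span a parallelepiped of maximal volume. By Cramer's rule, $\phi=\sum_{j\le r}f_j\otimes g_j$ with $|f_j|,|g_j|\le1$. Round the summands of the counters to multiples of $\delta'^2/(5N^3)$. Unless a side aborts, this changes $T$ by at most $1$, and each counter takes $O(\ln(N/\delta))$ bits.

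**Error.** Declare homology when the computed value satisfies $|T|>M^{1/4}$. Under the model $0$ we have $T=T_2$, so the error is $O(M^{-1/2})$ by Proposition 1 and Chebyshev's inequality.

Under $K$, the same bound shows that $|T_2|\le M^{1/4}$ except with probability $O(M^{-1/2})$. It remains to show that $\Pr[|T_1|\le3M^{1/4}]=O(M^{-1/2})$. The mean of $T_1$ is $M$. Let $\sigma^2$ be its variance.

If $\sigma\le M^{3/4}$, the claim follows from Chebyshev's inequality. Suppose instead that $\sigma>M^{3/4}$. The variable $T_1$ is compound Poisson with jumps of size at most $1$. Writing it as a sum of many independent identically distributed pieces, the Berry–Esseen theorem shows that its distribution function is within $C/\sigma$ of a Gaussian one of variance $\sigma^2$. The probability in question is then at most $C(M^{1/4}+1)/\sigma=O(M^{-1/2})$.

For large enough $C_\delta$, the total error is at most $\delta$. ∎

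### A.6 Proofs of Theorems 4 and 5

**Lemma 2.** *Every design and every model $K$ satisfy*

$$m\iint hh'\phi^2K\le1+\kappa(K).$$

*If at least one side lists, then also*

$$m\iint hh'|\phi|K\le\kappa(K)+\sqrt{\kappa(K)/2}.$$

*Proof.* We work on the supports of $h$ and $h'$. Put $v(x)=N\int h'(y)\phi(x,y)^2\,d\nu(y)$. By (2), $n\int hv\le1$, and so

$$m\iint hh'vK\le m\int hv\le\frac mn\le\frac12 . \tag{13}$$

If the second side lists, put $\rho'=1$. If it counts, let $e_1,\dots,e_r$, with $r\le b$, be an orthonormal basis in $L^2(h'\nu)$ for the span of the functions $\phi(x,\cdot)$. Then put

$$\rho'(y)=\min\Big\{1,\ \frac1N\sum_je_j(y)^2\Big\}.$$

In both cases $N\int h'\rho'\le b$. By Cauchy–Schwarz, $\phi(x,y)^2\le v(x)\rho'(y)$ whenever $\rho'(y)<1$.

Define $v'(y)$ and $\rho(x)$ symmetrically. The analogue of (13) holds for $v'$, because $m/N\le1/2$. The functions $h\rho$ and $h'\rho'$ are admissible in the definition of $\kappa(K)$, so $m\iint hh'\rho\rho'K\le\kappa(K)$.

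Since $|\phi|\le1$, we have everywhere

$$\phi^2\le v\rho'+\rho v'+\rho\rho'.$$

Integrating gives the first claim. If the first side lists, then $\rho=1$ and $|\phi|\le\rho'+\sqrt{v\rho'}$. Cauchy–Schwarz and (13) give the second claim. The case in which the second side lists is symmetric. ∎

**Proof of Theorem 5.** Suppose that at least one side of an optimal design lists. Applying Lemma 2 to $K_0$ and $K_1$ gives $m\Psi(K_1-K_0)\le\kappa+\sqrt\kappa$.

Otherwise the kernel $hh'\phi$ has rank at most $\min(a,b)$. By (2), its Hilbert–Schmidt norm is at most $(nN)^{-1/2}$. Von Neumann's trace inequality and Cauchy–Schwarz give the second term. ∎

**Proof of Theorem 4.** Put $M=m\Psi(K_1-K_0)$. Since $\Psi(K_1-K_0)\le2$, we have $N\ge2m\ge M$. Sizes and aborts are handled as in Appendix A.5.

Suppose first that $\kappa(K_i)\ge\sqrt M$ for some $i$. Let both sides list, using retention probabilities that attain $\kappa(K_i)$. Answer $i$ exactly when some listed $x$ and listed $y$ satisfy $(x,y)\in E_i$.

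Under either model $K_j$, the expected number of homologous pairs outside $E_j$ is at most $mN^{-2}\le1/N$. The expected number of nonhomologous pairs in $E_0\cup E_1$ is at most $nN\cdot N^{-3}\le1/N$. Under $K_i$, some homologous pair is retained on both sides with probability at least $1-e^{-\sqrt M}$. The error is therefore at most $2/M+e^{-\sqrt M}$.

Suppose next that both $\kappa(K_0)$ and $\kappa(K_1)$ are below $\sqrt M$. Then $\kappa+\sqrt\kappa<M$ for large $M$. By Lemma 2, both sides of an optimal design count. Proposition 1 and Lemma 2 show that $T$ has variance $O(\sqrt M)$ under each model, while its two means differ by $M$. Comparing $T$ with their midpoint has error $O(M^{-3/2})$. ∎

### A.7 Proof of Theorem 6

We use two distributions with matching low moments, a standard device in Wasserstein lower bounds [3]. Let $J=\lfloor p/\varepsilon\rfloor\ge1$, and let $p_j=p+j\varepsilon$ for $0\le j\le J$. Let $\pi_0$ give mass $2^{1-J}\binom Jj$ to $p_j$ for even $j$, and let $\pi_1$ do the same for odd $j$. Let $K_0,K_1$ be the corresponding models.

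Both distributions lie on $[p,2p]$, and their supports are $\varepsilon$ apart. So their Wasserstein distance is at least $\varepsilon$, and the assumed sketch has advantage at least $1/3$.

**Singular values.** Mutation at rate $p_j$ acts as the noise operator $\mathsf T_{\theta_j}$, where $\theta_j=1-4p_j/3\in[0,1)$. This operator multiplies functions of pure degree $d$ by $\theta_j^d$. Hence each eigenvalue of $K_1-K_0$ is, up to sign, $2^{1-J}$ times a $J$-th finite difference of some power $z^d$, with step $4\varepsilon/3$.

A disc of radius $4p/3$ about any point of $[0,\theta_0]$ lies in the unit disc. Cauchy's estimate therefore bounds the $J$-th derivative of $z^d$ on this interval by $J!\,(4p/3)^{-J}$. So every singular value is at most

$$2^{1-J}J!\,(\varepsilon/p)^J\le2^{1-J}.$$

**Lists.** We use the general hypercontractivity theorem [14, Chapter 10]. On a product of uniform four-point spaces, for $q>2$ and $q'=q/(q-1)$, it states that

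$$\|\mathsf T_\rho f\|_2\le\|f\|_{q'}\qquad\text{whenever}\qquad 0\le\rho\le\Big(\frac{4^{2/q-1}}{q-1}\Big)^{1/2}.$$

Take $q=2+\eta$ with $\eta=3p/4$. Then

$$\frac{4^{2/q-1}}{q-1}\ge e^{-1.7\eta}\ge1-\frac{4p}{3}\ge\theta_j .$$

For $0\le h,h'\le1$ with integrals at most $a/n$, it follows that

$$\langle h,\mathsf T_{\theta_j}h'\rangle=\big\langle \mathsf T_{\sqrt{\theta_j}}h,\ \mathsf T_{\sqrt{\theta_j}}h'\big\rangle\le(a/n)^{2/q'}.$$

Thus $\kappa=\kappa(K_0)+\kappa(K_1)\le n(a/n)^{2/q'}$.

**Conclusion.** Theorems 2 and 5 give

$$\tfrac13\le C\ln n\cdot\max\big\{\kappa+\sqrt\kappa,\ 2^{-J}\sqrt a\big\}.$$

If the second term is the larger, then $a\ge c\,4^J/\ln^2n\ge c\,4^{p/\varepsilon}/\ln^2n$. Otherwise $\kappa\ge c/\ln^2n$, and so $a\ge c\,n^{1-q'/2}/\ln^2n$. Since $p\le3/8$,

$$1-\frac{q'}2=\frac{\eta}{2(1+\eta)}\ge\frac p4 ,$$

which completes the proof. ∎
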